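\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\top}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CD}{\mathcal{C}(D)}
\newcommand{\uref}{u_{\mathrm{ref}}}
\newcommand{\mpr}{m_{\mathrm{pr}}}
\newcommand{\mupr}{\mu_{\mathrm{pr}}}
\newcommand{\mutar}{\mu_{\mathrm{tar}}}
\newcommand{\murto}{\mu_{\mathrm{RTO}}}
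\DeclareMathOperator{\Cov}{Cov}

\title{Total positivity and the global validity of\\ randomize-then-optimize sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomize-then-optimize (RTO) samples the posterior of a nonlinear Bayesian inverse problem correctly provided that its transport map is globally invertible. The function space theory of Bardsley, Cui, Marzouk, and Wang takes this as a hypothesis. We study for which Gaussian priors the hypothesis can be dropped.
On an interval, the untruncated RTO map is invertible for every forward model with a totally positive Jacobian, every linearization point, and every noise level if and only if the prior covariance is totally positive.
For the one-dimensional elliptic problem with nonnegative flux and a Mat\'ern prior, this unconditional invertibility holds if and only if the smoothness is a half-integer.
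In that case the Metropolized sampler is uniformly ergodic, and for fixed sensors and a fixed truth its acceptance rate stays bounded below as the noise vanishes.
For every other smoothness we construct problems on long intervals in which any deterministic solver keeps the chain at total variation distance arbitrarily close to one from the posterior.
In two or more dimensions we consider a class of analytic models with at least two observations, including Darcy flow with conductivity bounded below. For every prior with full support, invertibility then fails at generic linearization points once the noise is small.
\end{abstract}

\section{Introduction}

In the Bayesian treatment of an inverse problem the unknown is a random function, and the computational task is to sample its conditional distribution given the data \cite{Stuart}. Randomize-then-optimize (RTO) \cite{rto} does so by solving randomly perturbed least-squares problems and correcting the solutions with a Metropolis--Hastings (MH) step. Bardsley, Cui, Marzouk, and Wang \cite{BCMW} reduced each solve to a data-informed subspace and proved that the method is well defined on function space. On a one-dimensional elliptic problem they also observed acceptance rates above $0.9$ across eight orders of magnitude of noise.

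The theory rests on one hypothesis: a nonlinear map, built from the forward model, the prior covariance, and a linearization point, must be globally invertible. The MH step cannot compensate for a failure of this hypothesis. If the RTO equation has several solutions and the solver returns one of them, part of the posterior is never proposed.

Little is known about when the hypothesis holds. It is assumed in \cite{rto,BCMW}. Wang et al.\ \cite[Theorem 3.2]{l1} verify it for a linear forward model composed with the transformation of an $\ell_1$-type prior, and leave it as an assumption for nonlinear models. Bardsley and Cui \cite[Section 3.3]{BC} note that it is often hard to satisfy and modify the map with a trust region. For the related randomized maximum likelihood method, Ba et al.\ \cite{Ba} derive weights that account for multiple solutions. To our knowledge, the hypothesis has not been verified for a strongly nonlinear PDE model at arbitrary noise levels, and the role of the prior has not been identified.

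This paper shows that the deciding property is total positivity. Section~\ref{sec:background} recalls RTO and bounds from below the bias caused by a non-injective map. Section~\ref{sec:tp} proves that, on an interval, RTO is valid for all forward models with totally positive Jacobians exactly when the prior covariance is totally positive. No smallness of the nonlinearity is required. The class includes elliptic, reaction--diffusion, and blurring problems.

Section~\ref{sec:elliptic} treats the elliptic problem of \cite[Section 5]{BCMW} with a nonnegative flux. For Mat\'ern priors we find a dichotomy. If the smoothness is $\nu=\frac12,\frac32,\frac52,\dots$, RTO is always valid. For every other $\nu$ its worst-case bias in total variation, over problems on arbitrarily long intervals, equals one. When RTO is always valid we also prove the robustness to small noise observed in \cite{BCMW}, for fixed sensors and a fixed truth. The covariance used in \cite{BCMW} turns out to violate our criterion, and deleting one entry of its precision factor repairs it. Section~\ref{sec:higher} shows that in higher dimensions no fully supported prior gives such a guarantee, for a class of models that includes Darcy flow with conductivity bounded below.

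The tools are classical. We use the composition formula for totally positive kernels \cite{Karlin} and the univalence theorem of Gale and Nikaido \cite{GN}. The closest antecedent of our sign criterion is the characterization of injective families of exponential maps by products of maximal minors \cite{CGS,MHR}. The Mat\'ern dichotomy comes from showing that validity forces a Markov property; that this property singles out half-integer smoothness is an instance of a theorem of Levinson and McKean \cite{LM}. The obstruction in higher dimensions adapts Mairhuber's argument against multivariate Chebyshev systems \cite{Mairhuber}.

\section{Background}\label{sec:background}

\subsection{Target distribution}

Let $D\subset\R^d$ be compact and let $\CD$ be the space of continuous functions on $D$, with the supremum norm $\|\cdot\|$. The prior $\mupr=\N(\mpr,\Gamma)$ is a Gaussian measure on $\CD$ with continuous covariance kernel $K$, so that $(\Gamma\rho)(s)=\int K(s,t)\,\rho(\dd t)$ for a signed measure $\rho$. Its Cameron--Martin space is $\cH$. We use standard facts about Gaussian measures from \cite{Bogachev}.

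The forward model $F:\CD\to\R^m$ is continuously Fr\'echet differentiable. Given data $y\in\R^m$ and a noise level $\sigma>0$, the target is
\[
\mutar(\dd u)=Z^{-1}\exp\Big(-\frac{|F(u)-y|^2}{2\sigma^2}\Big)\,\mupr(\dd u).
\]
Independent errors with unequal variances are included by rescaling the components of $F$. A maximum a posteriori (MAP) point is a minimizer of $\sigma^{-2}|F(u)-y|^2+\|u-\mpr\|_\cH^2$.

\subsection{The RTO algorithm}

Fix a linearization point $\uref\in\CD$ and put
\[
A=\nabla F(\uref),\qquad X=\Gamma A^*:\R^m\to\CD,\qquad C=AX,\qquad M(u)=\nabla F(u)X .
\]
In the whitened notation of \cite{BCMW}, a proposal solves $Q^\T(H(v)-\eta)=0$, where the columns of $Q$ span the range of $\nabla H(v_{\rm ref})$. Replacing $Q$ by $\nabla H(v_{\rm ref})$ and undoing the whitening gives the equivalent equation
\begin{equation}\label{eq:S}
S(u):=u+\sigma^{-2}X\big(F(u)-y\big)=z,\qquad z=\zeta+\sigma^{-1}X\eta,
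\end{equation}
with independent $\zeta\sim\mupr$ and $\eta\sim\N(0,\I_m)$. We do not truncate the singular value decomposition. The map $S$ only moves points along the range of $X$:
\[
S(u+Xc)=u+X\Theta_u(c),\qquad \Theta_u(c)=c+\sigma^{-2}\big(F(u+Xc)-y\big).
\]
The Jacobian determinant of $\Theta_u$ at $c$ is $J(u+Xc)$, where
\begin{equation}\label{eq:J}
J(u)=\det\big(\I_m+\sigma^{-2}M(u)\big)=1+\sum_{\emptyset\ne I\subset\{1,\dots,m\}}\sigma^{-2|I|}\det M(u)_{II}.
\end{equation}
When $C$ is positive definite, written $C\succ0$, the map $\Theta_u$ agrees up to affine changes of coordinates with the map that \cite[Section 4.3]{BCMW} assumes to be bi-Lipschitz. We have $C\succ0$ whenever $A$ is onto and $\mupr$ has full support.

\begin{definition}
RTO is \emph{valid} if $\Theta_u$ is a diffeomorphism of $\R^m$ for every $u\in\CD$. It \emph{folds} if $J(u)<0$ for some $u$. Given $K$, RTO is \emph{unconditionally valid} for a family of forward models if it is valid for every model in the family, every $\uref$, and every $\sigma>0$.
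\end{definition}

If RTO is valid, then \eqref{eq:S} has the unique solution $z+X\Theta_z^{-1}(0)$, whose law we call $\murto$. If RTO folds it is not valid, because $J(\uref)>0$ and so $J$ vanishes somewhere. By \eqref{eq:J},
\begin{equation}\label{eq:small}
\det M(u)<0\text{ for some }u\quad\Longrightarrow\quad\text{RTO folds for all sufficiently small }\sigma.
\end{equation}
Validity does not depend on $y$ or $\mpr$. Any $\uref$ is the unique MAP point for $\mpr=\uref$ and $y=F(\uref)$, so the counterexamples below all apply to the usual choice of linearization point.

Suppose that $C\succ0$. We decompose
\begin{equation}\label{eq:split}
u=b+Xc,\qquad c=C^{-1}A(u-\mpr).
\end{equation}
Under the prior, $b$ and $c$ are independent and $c\sim\N(0,C^{-1})$. We write $\E_b$ for expectation under the prior law of $b$. With respect to this law and Lebesgue measure in $c$, the target has density
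\[
\pi(b,c)=Z^{-1}\,\N(c;0,C^{-1})\exp\Big(-\frac{|F(b+Xc)-y|^2}{2\sigma^2}\Big).
\]
The next statement restates the weight formula of \cite{BCMW} in these coordinates.

\begin{proposition}\label{prop:weight}
Suppose that RTO is valid and $C\succ0$. Then $b$ has its prior law under $\murto$, and with $R(u)=F(u)-y-Cc$,
\begin{equation}\label{eq:weight}
\omega(u):=\frac{\dd\mutar}{\dd\murto}(u)=\frac{J(\uref)^{1/2}}{Z\,J(u)}\exp\Big(-\frac12R(u)^\T(\sigma^2\I+C)^{-1}R(u)\Big).
\end{equation}
\end{proposition}

\begin{proof}
The right-hand side of \eqref{eq:S} is $b+X\xi$, where $\xi\sim\N(0,\Sigma)$ is independent of $b$ and $\Sigma=C^{-1}+\sigma^{-2}\I$. The proposal therefore keeps $b$, and given $b$ its coordinate $c$ has density $\N(\Theta_b(c);0,\Sigma)\,J(b+Xc)$. Divide $\pi$ by this density. The result follows from $\det(C\Sigma)=J(\uref)$ and, with $r=F(u)-y$, from the identity
\[
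c^\T Cc+\sigma^{-2}|r|^2-(c+\sigma^{-2}r)^\T\Sigma^{-1}(c+\sigma^{-2}r)=(r-Cc)^\T(\sigma^2\I+C)^{-1}(r-Cc),
\]
which can be checked in an eigenbasis of $C$.
\end{proof}

RTO--MH is the independence sampler with proposal $\murto$ and acceptance probability $\min\{1,\omega(u')/\omega(u)\}$.

\subsection{Folds and bias}

A \emph{deterministic solver} is a Borel map $T$, defined on a Borel subset of $\CD$, with $S(T(z))=z$. Right-hand sides outside its domain are discarded. An optimizer started at the MAP point, as in \cite{BCMW}, is of this kind if it is run to convergence and outputs with nonzero residual are rejected.

Let $C\succ0$. Call $c$ a \emph{regular solution} of $\Theta_b(c)=\xi$ if it solves this equation and $J(b+Xc)\neq0$. Give it the mass $h(b,c)=\pi(b,c)/|J(b+Xc)|$, and define
\begin{equation}\label{eq:beta}
L(b,\xi)=\sup_Y\Big(\sum_{c\in Y}h(b,c)-\max_{c\in Y}h(b,c)\Big),\qquad \beta=\E_b\int_{\R^m}L(b,\xi)\,\dd\xi .
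\end{equation}
Here $Y$ ranges over finite sets of regular solutions, and the empty set contributes zero. By the implicit function theorem, regular solutions persist under small perturbations, so $L$ is lower semicontinuous.

\begin{proposition}\label{prop:bias}
Suppose that $F$ is bounded and $C\succ0$.
\begin{enumerate}
\item[(a)] Fix a deterministic solver and an initial state. Any probability measure carried by the initial state and the outputs of the solver is at total variation distance at least $\beta$ from $\mutar$. This applies to every step of an MH chain, whatever its acceptance rule.
\item[(b)] If $J(u)<0$ for some $u$ in the support of $\mupr$, then $\beta>0$.
\item[(c)] If $J\ne0$ holds $\mupr$-almost surely, then the product of $N$ independent copies of the problem has bias constant $1-(1-\beta)^N$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) All outputs lie in the Borel set $E=\{u:T(S(u))=u\}$, on which $S$ is injective. For each $(b,\xi)$, at most one solution $c$ has $b+Xc\in E$. The area formula gives
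\[
\mutar(E^c)\ge\E_b\int\sum_{\substack{c\text{ regular solution}\\ b+Xc\notin E}}h(b,c)\,\dd\xi\ge\beta .
\]
The initial state is a null set for $\mutar$.

(b) Write $u=b+Xc$. Then $b$ lies in the support of its law. The map $\Theta_b$ is the identity plus a bounded map, so it is proper and has degree one. By Sard's theorem, the open set $\Theta_b(\{c':J(b+Xc')<0\})$ contains a regular value $\xi$. The signs of $J$ at the preimages of $\xi$ sum to one and at least one is negative, so there are at least three preimages. Hence $L(b,\xi)>0$, and lower semicontinuity gives $\beta>0$.

(c) The area formula now gives $\E_b\int\sum_c h\,\dd\xi=1$, where the sum is over regular solutions. Thus $1-\beta=\E_b\int\sup_c h\,\dd\xi$. For the product problem, the set of regular solutions is a product set and $h$ is a product, so this integral factorizes.
\end{proof}

\section{RTO with totally positive priors}\label{sec:tp}

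\subsection{A criterion on principal minors}

\begin{lemma}\label{lem:P0}
Suppose that all principal minors of $M(u)$ are nonnegative for every $u\in\CD$. Then for every $\sigma>0$, RTO is valid and $J\ge1$. If $\nabla F$ is bounded, the maps $\Theta_u$ are bi-Lipschitz, uniformly in $u$. If $C\succ0$, then from every initial state the law of RTO--MH after $n$ steps is within $(1-Z\,J(\uref)^{-1/2})^n$ of $\mutar$ in total variation.
\end{lemma}

\begin{proof}
The bound $J\ge1$ follows from \eqref{eq:J}. The same expansion shows that the Jacobian of $f(c)=\Theta_u(c)-c/2$ has positive principal minors everywhere. We use the following form of the Gale--Nikaido theorem \cite[Theorem 5.2]{MR}: for a differentiable $f:\R^m\to\R^m$ with this property and any $c\ne c'$, some index $j$ satisfies $(c_j-c_j')(f_j(c)-f_j(c'))>0$. For this index,
\begin{equation}\label{eq:P}
|\Theta_{u,j}(c)-\Theta_{u,j}(c')|>\tfrac12|c_j-c'_j|>0 .
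\end{equation}
So $\Theta_u$ is injective.

Properness follows by an argument from \cite{FK}. Let $|c^n|\to\infty$, and pass to a subsequence along which each coordinate is bounded or diverges. Let $\tilde c^{\,n}$ be $c^n$ with the divergent coordinates set to zero. The index in \eqref{eq:P} for the pair $(c^n,\tilde c^{\,n})$ must be a divergent one, and $\Theta_u(\tilde c^{\,n})$ is bounded. Hence $|\Theta_u(c^n)|\to\infty$. A proper injective local diffeomorphism of $\R^m$ has open and closed image, so it is a diffeomorphism.

If $\nabla F$ is bounded, so is $\nabla\Theta_u$, and so is its inverse by Cramer's rule and $J\ge1$. Finally, \eqref{eq:weight} gives $\omega\le W:=J(\uref)^{1/2}/Z$. An independence sampler with $\omega\le W$ converges at the uniform rate $(1-1/W)^n$ \cite[Theorem 2.1]{MT}.
\end{proof}

\subsection{Characterization of the prior}

Let $D=[0,\ell]$. For a kernel $k$ and tuples $x,s$ of equal length, write $k[x;s]=\det\big(k(x_i,s_j)\big)_{ij}$. Following \cite{Karlin}, we call $k$ \emph{totally positive} if $k[x;s]\ge0$ for all increasing tuples of every length. We call a forward model totally positive if
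\[
\nabla F_i(u)h=\pm\int_D k_u(i,s)\,h(s)\,\lambda(\dd s),
\]
where the sign and the finite measure $\lambda$ are fixed and each $k_u$ is integrable and totally positive on $\{1,\dots,m\}\times D$. The measure $\lambda$ may be Lebesgue measure or a quadrature rule with positive weights, so discretized models are covered on every mesh.

As in \cite[Section 5]{BCMW}, our examples use a coefficient with a positive floor,
\[
\kappa=\kappa_0+e^u,\qquad \kappa_0>0,\qquad g(r):=-\frac{\dd}{\dd r}\frac1{\kappa_0+e^r}=\frac{e^r}{(\kappa_0+e^r)^2}.
\]
The function $g$ maps $(-\infty,\log\kappa_0]$ homeomorphically onto $(0,1/(4\kappa_0)]$. Consequently,
\begin{equation}\label{eq:free}
\text{for every continuous }w>0\text{ and all small }\varepsilon>0,\text{ some }u\in\CD\text{ has }g(u)=\varepsilon w.
\end{equation}
The \emph{blurring models} are
\[
F_i(u)=\int_0^\ell e^{-(x_i-s)^2/2}\,\kappa(s)^{-1}\,\dd s,\qquad x_1<\dots<x_m .
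\]
They are totally positive, because the Gaussian kernel $\phi(x,s)=e^{-(x-s)^2/2}$ has $\phi[x;s]>0$ for all increasing tuples \cite{Karlin}.

\begin{theorem}\label{thm:tp}
For a continuous covariance kernel $K$ on $[0,\ell]$, the following are equivalent.
\begin{enumerate}
\item[(i)] $K$ is totally positive.
\item[(ii)] RTO is unconditionally valid for all totally positive forward models.
\item[(iii)] RTO is unconditionally valid for the blurring models.
\end{enumerate}
Under \textup{(i)}, all conclusions of Lemma~\ref{lem:P0} apply to every totally positive model.
\end{theorem}

\begin{proof}
For a totally positive model,
\[
M(u)_{ij}=\iint k_u(i,s)K(s,t)k_{\uref}(j,t)\,\lambda(\dd s)\lambda(\dd t).
\]
Two applications of the continuous Cauchy--Binet formula give, for an index set $I$ of size $p$,
\begin{equation}\label{eq:CB}
\det M(u)_{II}=\int_{s_1<\dots<s_p}\int_{t_1<\dots<t_p}k_u[I;s]\;K[s;t]\;k_{\uref}[I;t]\;\lambda^p(\dd t)\,\lambda^p(\dd s).
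\end{equation}
Under (i) the integrand is nonnegative, so Lemma~\ref{lem:P0} applies and gives (ii). Clearly (ii) implies (iii).

Suppose that $K[s;t]<0$ for increasing tuples of length $m$, and take any blurring model with $m$ sensors. Choose continuous $w,w'>0$ such that $w\,\dd s$ and $w'\,\dd s$ are weakly close to $\sum_j\delta_{s_j}$ and $\sum_j\delta_{t_j}$. By \eqref{eq:free}, choose $u$ and $\uref$ with $g(u)=\varepsilon w$ and $g(\uref)=\varepsilon w'$. Then $\varepsilon^{-2m}\det M(u)$ is as close as we wish to $\phi[x;s]\,K[s;t]\,\phi[x;t]<0$. By \eqref{eq:small}, (iii) fails.
\end{proof}

\begin{remark}\label{rem:PF}
The Brownian covariance $\min(s,t)$ is totally positive. By Schoenberg's theorem \cite{Schoenberg}, a nonzero, continuous, integrable stationary covariance is totally positive on the whole line exactly when its spectral density is proportional to
\[
e^{-\gamma\theta^2}\prod_j(1+\delta_j^2\theta^2)^{-1},\qquad \gamma\ge0,\quad \delta_j\in\R,\quad 0<\gamma+\sum_j\delta_j^2<\infty .
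\]
This includes the squared exponential covariance and the Mat\'ern covariances of half-integer smoothness.
\end{remark}

\begin{remark}
Two further models illustrate the scope of the positive result.

For $-p''+e^up=0$ with positive Dirichlet data and observations $p(x_i)$, the derivative has kernel $-G_u(x_i,s)e^{u(s)}p(s)$. The Green's function $G_u$ is totally positive \cite{GK} and $p>0$, so Theorem~\ref{thm:tp} applies.

For a scalar diffusion $\dd x=a(x)\,\dd t+\dd u$ with a Brownian prior on $u$, a Lipschitz drift $a$ of class $C^1$, and observations $x(t_1),\dots,x(t_m)$ at increasing times, we have
\[
M(u)_{ij}=\int k_u(i,s)k_{\uref}(j,s)\,\dd s,\qquad k_u(i,s)=\mathbf 1_{\{s\le t_i\}}\exp\int_s^{t_i}a'(x(t))\,\dd t .
\]
This kernel is a step kernel multiplied by positive functions of $i$ and of $s$, hence totally positive. By the Cauchy--Binet formula and Lemma~\ref{lem:P0}, RTO is unconditionally valid here too, even for multi-well drifts.
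\end{remark}

\section{Example 1: 1D elliptic PDE}\label{sec:elliptic}

\subsection{Problem setup}

Consider $-(\kappa p')'=f$ on $(0,\ell)$, with $\kappa p'$ prescribed at $0$ and $p$ prescribed at $\ell$. The flux $q=-\kappa p'$ is determined by the source and the boundary data, and $p(x)-p(\ell)=\int_x^\ell q/\kappa$. An \emph{elliptic model} is therefore a map
\begin{equation}\label{eq:ell}
F_i(u)=\alpha_i\int_{x_i}^{\ell}\frac{q(s)}{\kappa_0+e^{u(s)}}\,\dd s,\qquad 0\le x_1<\dots<x_m<x_{m+1}:=\ell .
\end{equation}
The factors $\alpha_i>0$ encode the noise variances of the sensors. We assume that $q$ is bounded, nonnegative, and has positive integral over each cell $[x_i,x_{i+1}]$. Then $F$ and $\nabla F$ are bounded and $\nabla F(u)$ is onto.

The derivative has kernel $-k_u$, with $k_u(i,s)=\alpha_i\mathbf 1_{\{s\ge x_i\}}q(s)g(u(s))$. Subtracting consecutive rows shows that for $I=\{i_1<\dots<i_p\}$ and increasing $s$,
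\begin{equation}\label{eq:step}
k_u[I;s]=\prod_{j=1}^p\alpha_{i_j}\,q(s_j)\,g(u(s_j))\,\mathbf 1_{\{x_{i_j}\le s_j<x_{i_{j+1}}\}},\qquad x_{i_{p+1}}:=\infty .
\end{equation}
Elliptic models are thus totally positive, but they only probe some of the minors of $K$.

\subsection{Influence of the prior}

Call two increasing tuples $s,t$ \emph{interlaced} if $\max(s_i,t_i)\le\min(s_{i+1},t_{i+1})$ for all $i$.

\begin{theorem}\label{thm:ell}
RTO is unconditionally valid for the elliptic models on $[0,\ell]$ if and only if
\begin{equation}\label{eq:inter}
K[s;t]\ge0\quad\text{for all interlaced }s,t.
\end{equation}
If \eqref{eq:inter} holds, Lemma~\ref{lem:P0} applies to every elliptic model. If it fails, there is a model with $\alpha_i=1$ and smooth positive flux for which RTO with $\uref=0$ folds at all sufficiently small noise levels.
\end{theorem}

\begin{proof}
By \eqref{eq:step}, the integrand in \eqref{eq:CB} vanishes unless $s$ and $t$ are interlaced. So \eqref{eq:inter} implies the hypothesis of Lemma~\ref{lem:P0}.

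Conversely, let $K[s;t]<0$ for interlaced tuples of length $m$. Moving $s_i$ and $t_i$ slightly towards $i\ell/(m+1)$ makes the interlacing strict and preserves the sign. We can then place sensors so that $x_i<s_i,t_i<x_{i+1}$. Choose a smooth $q>0$ with $g(0)q\,\dd s$ weakly close to $\sum_j\delta_{t_j}$. Choose a continuous $w>0$ with $w\,\dd s$ weakly close to $\sum_j\delta_{s_j}$, and by \eqref{eq:free} choose $u$ with $qg(u)=\varepsilon w$. Then $\varepsilon^{-1}M(u)$ is as close as we wish to $U\big(K(s_i,t_j)\big)_{ij}U^\T$, where $U_{ij}=\mathbf 1_{\{j\ge i\}}$. Since $\det U=1$, we get $\det M(u)<0$, and \eqref{eq:small} applies.
\end{proof}

Condition \eqref{eq:inter} has a probabilistic meaning. For $s<\tau_1<\dots<\tau_n<t$, the tuples $(s,\tau)$ and $(\tau,t)$ are interlaced. If $K[\tau;\tau]>0$, then moving the last column to the front and taking a Schur complement gives
\begin{equation}\label{eq:schur}
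K[(s,\tau);(\tau,t)]=(-1)^n\,K[\tau;\tau]\,\Cov\big(u(s),u(t)\,\big|\,u(\tau_1),\dots,u(\tau_n)\big).
\end{equation}
So the conditional covariance must alternate in sign as points are inserted between $s$ and $t$.

The Mat\'ern covariance with smoothness $\nu>0$ is $K(s,t)=\varrho(s-t)$, where $\hat\varrho(\theta)$ is proportional to $(\gamma^2+\theta^2)^{-\nu-1/2}$ and $\gamma>0$. The corresponding prior has full support in $\mathcal C([0,\ell])$.

\begin{theorem}\label{thm:matern}
For a Mat\'ern prior on any interval $[0,\ell]$, RTO is unconditionally valid for the elliptic models if and only if $\nu\in\{\frac12,\frac32,\frac52,\dots\}$.
\end{theorem}

\begin{proof}
Sufficiency follows from Remark~\ref{rem:PF} and Theorem~\ref{thm:ell}. For necessity, assume \eqref{eq:inter} and fix $0<a<a'<\ell$. Let $\cH_\R$ be the reproducing kernel Hilbert space of $K$ on the whole line. It is the Sobolev space of order $\nu+\frac12$, with inner product $\langle f,h\rangle=\int(\cL f)h$, where $\cL$ is the Fourier multiplier with symbol $1/\hat\varrho$. Write $K_s=K(s,\cdot)$, and let $P$ be the orthogonal projector onto the closed span of $\{K_\tau:\tau\in[a,a']\}$. Then
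\[
r(s,t):=\langle(\I-P)K_s,(\I-P)K_t\rangle=\big((\I-P)K_t\big)(s)
\]
is the covariance of $u(s)$ and $u(t)$ given the restriction of $u$ to $[a,a']$.

\emph{Step 1: $r(s,t)=0$ for $0\le s<a$ and $a'<t\le\ell$.} Condition on the first $n$ points of a dense sequence of distinct points in $[a,a']$. The associated projectors converge strongly to $P$, so the conditional covariances converge to $r(s,t)$. By \eqref{eq:inter} and \eqref{eq:schur} they are nonnegative for even $n$ and nonpositive for odd $n$. The limit is therefore zero.

\emph{Step 2: $r(s,t)=0$ for all real $s<a$ and $t>a'$.} Since $\cL K_\tau=\delta_\tau$ and $\cL$ is continuous from $\cH_\R$ to the space of distributions, $\cL(\I-P)K_t$ is supported in $[a,a']\cup\{t\}$. The function $r(\cdot,t)$ is the convolution of this distribution with $\varrho$, which is real analytic away from the origin. Hence $r(\cdot,t)$ is real analytic on $(-\infty,a)$ for each $t>a'$. Likewise $r(s,\cdot)$ is real analytic on $(a',\infty)$ for each $s<a$. Continuing the identity of Step 1 first in $s$ and then in $t$ proves the claim.

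\emph{Step 3: $\cL$ is local.} Let $\cH_-$ and $\cH_+$ be the closed spans of the functions $(\I-P)K_s$ with $s<a$ and with $s>a'$, respectively. By Step 2, the range of $\I-P$ is their orthogonal sum. A test function $f$ supported in $(-\infty,a)$ vanishes on $[a,\infty)$. By the reproducing property it is orthogonal to the range of $P$ and to $\cH_+$, so it lies in $\cH_-$. Similarly, a test function $h$ supported in $(a',\infty)$ lies in $\cH_+$. Thus $\int(\cL f)h=0$ for all such pairs.

The convolution kernel of $\cL$ therefore vanishes on $(a'-a,\infty)$. It is even, so it has compact support. By the Paley--Wiener--Schwartz theorem, $(\gamma^2+\theta^2)^{\nu+1/2}$ extends to an entire function. The order of its zero at $\theta=i\gamma$ is $\nu+\frac12$, which must be an integer.
\end{proof}

\begin{remark}\label{rem:source}
The prior in \cite[Section 5.1]{BCMW} has independent increments and a corner entry in its precision factor that ties $u_1+u_n$ to zero. Its centered continuum limit is $u(s)=W(s)-W(1)/2$ for a Brownian motion $W$, with covariance $\frac14-\frac12|s-t|$ on $[0,1]$.

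Take any odd number $m\ge3$ of sensors in $(0,1)$; that paper uses nine. Given the increments between $x_2,\dots,x_m$, conditioning on $u(x_2)$ amounts to conditioning on $W(x_2)-(W(1)-W(x_m))$. It follows that
\[
\Cov\big(u(x_1),u(1)\,\big|\,u(x_2),\dots,u(x_m)\big)=-\frac{(x_2-x_1)(1-x_m)}{x_2+1-x_m}<0 .
\]
By \eqref{eq:schur}, $K[s;t]<0$ for $s=(x_1,\dots,x_m)$ and $t=(x_2,\dots,x_m,1)$. Move $s_i$ and $t_i$ slightly into the cell $(x_i,x_{i+1})$. For any continuous positive flux, repeat the proof of Theorem~\ref{thm:ell}, now using \eqref{eq:free} to choose $\uref$ as well as $u$. Then RTO folds for small $\sigma$. Changing $u$ on $[0,x_1)$ does not affect $J(u)$, so the fold can be placed in the support of the prior, and $\beta>0$.

The invertibility hypothesis therefore fails for this covariance and these sensors, for a suitable prior mean and data. We make no claim about the particular mean, source, and data used in \cite{BCMW}. Deleting the corner entry gives a Brownian covariance, for which RTO is unconditionally valid for all elliptic models \eqref{eq:ell}.
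\end{remark}

\subsection{Size of the bias}

A fold might involve only a negligible part of the posterior. The next result shows that in the worst case it involves almost all of it.

\begin{theorem}\label{thm:dichotomy}
Fix a centered Mat\'ern prior on the line.
\begin{enumerate}
\item[(a)] If $\nu$ is a half-integer, then RTO--MH is uniformly ergodic with limit $\mutar$, for every interval, elliptic model, linearization point, noise level, and data vector.
\item[(b)] Otherwise, for every $\delta>0$ there are an interval, an elliptic model (with unequal $\alpha_i$ allowed), a noise level, and data such that $\uref=0$ is the unique MAP point and $\beta>1-\delta$. With any deterministic solver, RTO--MH then stays at total variation distance greater than $1-\delta$ from $\mutar$ at every step.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:ell} and~\ref{thm:matern} and Lemma~\ref{lem:P0}.

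For (b), the same theorems give a model $F$ on $[0,\ell]$, with $\alpha_i=1$ and flux $q$, that folds at $\uref=0$ for some $\sigma$. Take $y=F(0)$. By Proposition~\ref{prop:bias}(b), its bias constant $\beta_1$ is positive. For every $b$, the function $c\mapsto J(b+Xc)$ is real analytic. It is not identically zero, by Sard's theorem and because $\Theta_b$ has degree one and is therefore onto. Hence $J\ne0$ almost surely. By Proposition~\ref{prop:bias}(c), we can fix $N$ so that the product of $N$ independent copies has bias constant greater than $1-\delta$.

We approximate this product by a single elliptic model. For an integer $n>\ell$, take the interval $[0,(N-1)n+\ell]$ with windows $jn+[0,\ell]$, $0\le j<N$. In window $j$ use the flux $n^{-j}q(s-jn)$ and sensors $x_i+jn$ with factors $n^j$. Between the windows let the flux vanish. Writing $u_j(s)=u(s+jn)$, the resulting model is
\[
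F^{(n)}_{j,i}(u)=F_i(u_j)+\sum_{j'>j}n^{j-j'}\int_0^\ell\frac{q}{\kappa_0+e^{u_{j'}}}\,\dd s .
\]
Keep $\sigma$, and take $y=F^{(n)}(0)$, so that $\uref=0$ is the unique MAP point.

All quantities in \eqref{eq:beta} depend only on restrictions to the windows, so we work on $\mathcal C([0,\ell])^N$. As $n\to\infty$, $F^{(n)}$ and its derivative converge uniformly to those of the product model. The law of $(u_j)_j$ has fixed marginals, and its cross-covariances tend to zero uniformly, so it converges weakly to the product prior. It follows that $X$, $C$, $Z$, and the law of $b$ converge to their counterparts for the product problem.

By Skorokhod's representation theorem we may assume that $b^{(n)}\to b$ almost surely. The maps $\Theta^{(n)}_{b^{(n)}}$ then converge to $\Theta_b$ in $C^1$ on compact sets, and the densities $\pi$ converge uniformly on compact sets. Every finite set of regular solutions of $\Theta_b(c)=\xi$ persists for large $n$, with converging masses. Thus $\liminf_nL^{(n)}(b^{(n)},\xi)\ge L(b,\xi)$. Fatou's lemma gives
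\[
\liminf_{n\to\infty}\beta^{(n)}\ge1-(1-\beta_1)^N>1-\delta .
\]
The last assertion is Proposition~\ref{prop:bias}(a).
\end{proof}

\subsection{Influence of observational noise}

The convergence rate in Lemma~\ref{lem:P0} involves $J(\uref)$ and $Z$, and the bound $J\ge1$ is wasteful for small $\sigma$. Positivity of the integrand in \eqref{eq:CB} gives a sharper comparison. Let $C_0=\nabla F(0)\Gamma\nabla F(0)^*$, which is positive definite for Brownian and Mat\'ern priors.

\begin{theorem}\label{thm:noise}
Fix an elliptic model, a prior that satisfies \eqref{eq:inter} and $C_0\succ0$, a function $u^\dagger$ in the support of the prior, and $B>0$. Let $0<\sigma\le1$ and $|y-F(u^\dagger)|\le B\sigma$. Let $\uref$ be a MAP point or any function with $\|\uref\|\le B$. Then for every $p\ge1$,
\[
\int\omega^p\,\dd\murto\le W_p,
\]
where $W_p<\infty$ does not depend on $\sigma$, $y$, or $\uref$. In particular, the stationary acceptance rate of RTO--MH is at least $1/(2W_2)$.
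\end{theorem}

\begin{proof}
Constants below are independent of $\sigma$, $y$, and $\uref$.

\emph{Step 1: comparison of minors.} Put $M(u,u')=\nabla F(u)\Gamma\nabla F(u')^*$. Since $|(\log g)'|\le1$, equations \eqref{eq:CB} and \eqref{eq:step} and condition \eqref{eq:inter} give
\begin{equation}\label{eq:compare}
\det M(u,u')_{II}\ge e^{-m\|u-v\|-m\|u'-v'\|}\det M(v,v')_{II}
\end{equation}
for all $u,u',v,v'$ and $I$. In particular, by \eqref{eq:J},
\begin{equation}\label{eq:Jlow}
J(u)\ge e^{-m\|u-\uref\|}J(\uref),\qquad \det C\ge e^{-2m\|\uref\|}\det C_0 .
\end{equation}

\emph{Step 2: the normalizing constant.} Use the decomposition \eqref{eq:split} for the linearization point $0$, writing $u=b+X_0c$ and $u^\dagger=b^\dagger+X_0c^\dagger$. By \eqref{eq:compare}, the matrix $\nabla F(u^\dagger)X_0$ is invertible. The implicit function theorem gives a neighborhood $V$ of $b^\dagger$ and a bounded continuous function $c(b)$ on $V$ with $F(b+X_0c(b))=F(u^\dagger)$. The set $V$ has positive prior probability. Since $F$ is Lipschitz and the Gaussian density of $c$ is bounded below on bounded sets,
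\[
Z\ge e^{-(B+1)^2/2}\,\mupr\big(|F(u)-F(u^\dagger)|\le\sigma\big)\ge\mathrm{const}\cdot\sigma^m .
\]

\emph{Step 3: the MAP point.} The set $\mpr+\cH$ is dense in the support of the prior, and $X_0$ maps into $\cH$. So $V$ contains some $b\in\mpr+\cH$, and $u_*=b+X_0c(b)\in\mpr+\cH$ satisfies $F(u_*)=F(u^\dagger)$. Comparison with $u_*$ shows that every MAP point $\hat u$ satisfies $\|\hat u-\mpr\|_\cH^2\le B^2+\|u_*-\mpr\|_\cH^2$. Thus $\|\uref\|$ is bounded by a constant in all cases. As $\nabla F$ is bounded, so are $A$, $X$, and $C$. By \eqref{eq:Jlow}, so is $C^{-1}$.

\emph{Step 4: the weight.} Return to the decomposition \eqref{eq:split} at $\uref$. We have $Z\,J(\uref)^{1/2}\ge Z\sigma^{-m}(\det C)^{1/2}\ge\mathrm{const}>0$. Hence \eqref{eq:weight} and \eqref{eq:Jlow} give
\[
\omega(u)\le\mathrm{const}\cdot e^{m\|b\|}\exp\Big(m\|Xc\|-\frac{|F(u)-y-Cc|^2}{2(1+\|C\|)}\Big)\le\mathrm{const}\cdot e^{m\|b\|}.
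\]
The last step uses the bounds on $F-y$, $X$, and $C^{-1}$: the exponent is at most a linear function of $|c|$ minus a positive multiple of $|c|^2$. Under $\murto$, $b$ has the law of $\zeta-XC^{-1}A(\zeta-\mpr)$ with $\zeta\sim\mupr$. The norm of this function is at most $\mathrm{const}\cdot(1+\|\zeta\|)$, so Fernique's theorem bounds every moment of $\omega$.

Finally, write $\omega=\omega(u)$ and $\omega'=\omega(u')$. The stationary acceptance rate is
\[
\iint\min(\omega,\omega')\,\dd\murto\,\dd\murto\ge\iint\frac{\dd\mutar\,\dd\mutar}{\omega+\omega'}\ge\frac1{2\int\omega^2\,\dd\murto},
\]
by $\min(\omega,\omega')\ge\omega\omega'/(\omega+\omega')$ and Jensen's inequality.
\end{proof}

\section{Example 2: elliptic PDEs in higher dimensions}\label{sec:higher}

On a line, $m$ distinct points cannot exchange places, which is what allows a determinant such as $k_u[I;s]$ to keep one sign. In higher dimensions they can. We now show that this makes RTO fold for every fully supported prior.

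\begin{assume}\label{ass:high}
$D$ is the closure of a bounded domain in $\R^d$, with $d\ge2$, and $F(u)=\cF(\kappa_0+e^u)$ has $m\ge2$ components. The map $\cF$ is bounded and real analytic on the positive functions in $\CD$. Its derivative at the constant $\kappa_0>0$ is $\nabla\cF_i(\kappa_0)h=\int k_ih$ with $k_i\in L^1(D)$. On some open ball $O\subset D$, the functions $k_1,\dots,k_m$ are real analytic and linearly independent.
\end{assume}

Darcy flow is an example. On a smooth domain, let $\nabla\cdot(\kappa\nabla p)=0$, with $p$ equal to the first coordinate on the boundary. Let $\cF_i(\kappa)$ be the average of $p$ over the $i$th of $m\ge2$ disjoint closed interior balls, with centers $x_i$. The weak solution depends analytically on $\kappa$ and is bounded by the maximum principle. An adjoint calculation gives $k_i=-\partial_1\psi_i$, where $\psi_i\in H_0^1$ and $-\kappa_0\Delta\psi_i$ is the normalized indicator of the $i$th ball. Outside that ball, $\psi_i=G(\cdot,x_i)/\kappa_0$ by the mean value property, where $G$ is the Dirichlet Green's function. Take $O$ disjoint from the sensors. A linear relation among the $k_i$ on $O$ would continue analytically to a relation among the functions $\partial_1G(\cdot,x_i)$, which their distinct singularities rule out.

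\begin{theorem}\label{thm:high}
Let Assumption~\ref{ass:high} hold and let $\mupr$ have full support. There is an open dense set $\cG\subset\CD$, depending on the prior only through $K$ and with $\mupr(\cG)=1$, such that the following holds. For every $\uref\in\cG$ and all sufficiently small $\sigma$, RTO folds, and $\beta>0$ for all data $y$.
\end{theorem}

\begin{proof}
For $s\in O^m$, put $\Delta(s)=\det(k_i(s_j))_{ij}$. This function is real analytic and not identically zero, so $\{\Delta\ne0\}$ is dense. It takes both signs, because it is antisymmetric. The set of tuples of distinct points in $O^m$ is connected, since only finitely many subspaces of codimension $d\ge2$ have been removed. This set is covered by the closures of $\{\Delta>0\}$ and $\{\Delta<0\}$, so it contains a point $s^*$ that lies in both closures.

Let $\chi_j=\Gamma\nabla F_j(\uref)^*$ be the columns of $X$, and define
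\[
\Xi(\uref;s)=\det\big(\chi_j(s_l)\big)_{lj},\qquad \cG=\{\uref:\Xi(\uref;s^*)\ne0\}.
\]
For a continuous $w>0$ and $u=\log(\varepsilon w)$, we have $\nabla F(u)h=\nabla\cF(\kappa_0+\varepsilon w)(\varepsilon wh)$. Hence
\begin{equation}\label{eq:born}
\varepsilon^{-1}\nabla F_i(u)h\longrightarrow\int k_i\,w\,h\qquad(\varepsilon\to0).
\end{equation}
Given $s\in O^m$, take $w$ to be a sum of narrow bumps of unit mass at the $s_l$, plus a small constant. For any finite collection of continuous $h$, the limit in \eqref{eq:born} is then as close as we wish to $\sum_lk_i(s_l)h(s_l)$.

Let $\uref\in\cG$. Then $\Xi(\uref;\cdot)$ has constant sign near $s^*$, while $\Delta$ takes both signs there. Choose $s$ with $\Delta(s)\,\Xi(\uref;s)<0$, and apply \eqref{eq:born} with $h=\chi_j$. This produces $u$ for which $\varepsilon^{-m}\det M(u)$ is close to $\Delta(s)\,\Xi(\uref;s)$, hence negative. By \eqref{eq:small}, RTO folds for small $\sigma$. Since $\Xi(\uref;s^*)\ne0$, the map $X$ is injective, and so $C\succ0$. Proposition~\ref{prop:bias}(b) gives $\beta>0$.

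It remains to show that $\cG$ is large. Full support implies $K[s^*;s^*]>0$, so some $t$ near $s^*$ has $K[s^*;t]\,\Delta(t)\ne0$. Apply \eqref{eq:born} to $\uref=\log(\varepsilon w)$, with bumps at $t$ and $h=K(s_l^*,\cdot)$. Then $\varepsilon^{-m}\Xi(\uref;s^*)$ is close to $K[s^*;t]\,\Delta(t)$, so $\cG$ is nonempty. The function $\Xi(\cdot;s^*)$ is real analytic on $\CD$, so $\cG$ is open and dense.

Finally, expand a prior draw as $\mpr+\sum_n\xi_ne_n$ in an orthonormal basis of $\cH$. The tails $r_N=\sum_{n>N}\xi_ne_n$ tend to zero almost surely. By full support, some finite combination $h$ of the $e_n$ has $\mpr+h\in\cG$, and so $\mpr+h+r_N\in\cG$ with probability tending to one. On this event, for large $N$, $\Xi(\cdot;s^*)$ is a nonzero analytic function of $(\xi_1,\dots,\xi_N)$ given $r_N$. It is therefore almost surely nonzero. Thus $\mupr(\cG)=1$.
\end{proof}

In particular, RTO folds at the MAP point for small noise whenever $\mpr\in\cG$ and $y=F(\mpr)$. Discarding singular values below a fixed threshold does not help here or in Theorem~\ref{thm:ell}, since all $m$ singular values exceed the threshold when $\sigma$ is small.

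\section{Discussion}

The invertibility hypothesis in the function space theory of RTO can be removed for a substantial class of nonlinear one-dimensional problems, and we have identified the priors for which this is possible. For the elliptic problem with nonnegative flux, Brownian and half-integer Mat\'ern priors give a sampler that is exact at every noise level and robust as the noise vanishes. An arbitrarily small change in the Mat\'ern smoothness destroys the guarantee. For the higher-dimensional models of Assumption~\ref{ass:high}, no fully supported prior provides one.

The results have limits. The positive statements concern the untruncated proposal, and we do not know for which of these models a truncated singular value decomposition preserves validity. The constants in Theorem~\ref{thm:noise} depend on the sensors, including their number. Theorem~\ref{thm:high} shows that the bias is positive but does not bound its size, which may be negligible in a given computation. It concerns generic linearization points, so it does not decide the case of one prescribed prior mean and data set. It also does not cover conductivities without a floor, such as the parabolic example of \cite{BCMW}.

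Our lower bounds apply to deterministic solvers of the unmodified RTO equation. They leave open the trust-region map of \cite{BC}, the mixtures suggested in \cite{BCMW}, and methods that weight several solutions in the manner of \cite{Ba}. For the models studied here, some device of this kind is needed for an unconditional guarantee once the sign conditions on the prior fail.

\end{document}
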